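# Learning generative models of stochastic low-rank recurrent neural networks with an exponent linear in the noise ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic low-rank recurrent neural networks (RNNs) serve as generative models of neural population activity, but the methods used to fit them give no bound on the time needed for a good fit. Here, we determine how this time depends on the ratio $r\ge1$ of observation noise to process noise, measured in standard deviations. We consider networks of fixed rank and any width, whose state is bounded by $B$ before noise is added. They are observed in independent trials of length $T$, through a linear Gaussian readout of full column rank. We learn the distribution of the observations to total variation $\varepsilon$ in time $(TB/\varepsilon)^{O(r)}$, up to a factor that depends only on the rank and $r$. The dynamics may be chaotic or multistable, and the output is an autoregressive density rather than an RNN. Under the noisy XOR conjecture, an exponent of order $r$ is necessary, already for rank-one ReLU networks. Estimating the distribution of the latent state requires an exponent of order at least $r^2$. For large $r$, the optimal cost of generation therefore lies far below that of recovering the latents.

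## 1 Introduction

Recordings from neural populations are often described as noisy measurements of a low-dimensional dynamical system. Pals et al. [1] model this system by a stochastic low-rank RNN and fit it with variational sequential Monte Carlo. Their main goal is generation: samples from the model should vary as the data do. Their method interpolates between predicted and data-inferred states, with a gain $\alpha$ set by the relative size of process and observation noise.

It is not clear when this goal can be reached efficiently by any method. Theory for variational methods describes convergence to stationary points [2], or the risk of an optimiser without the cost of finding it [3]. Hidden Markov models are hard to learn in general [4], and spectral algorithms need well-conditioned transitions and emissions [5]. Gaussian noise makes both severely ill-conditioned.

Here, we show that the gain also governs the computational cost. For fixed rank, bounded activity and linear Gaussian observations, an accurate generative model can be learned in polynomial time, with degree $O(r)=O(\alpha^{-1/2})$ (Theorem 1). Under the noisy XOR conjecture, this degree is optimal up to a constant factor (Theorem 2).

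The natural route to such a result is to remove the observation noise and learn from the recovered latents. That route needs degree $\Omega(r^2)$, whatever the computing power (Proposition 1). Our algorithm removes the noise only coarsely. It then uses the fact that the part it misses shrinks geometrically over consecutive time steps.

## 2 Theory and methods

### 2.1 Low-rank RNNs and their noise ratio

The state space model of [1] with Gaussian observations is

$$z_{t+1}\sim\mathcal N(F(z_t),\Sigma_z),\qquad F(z)=az+\tilde{\mathbf N}^{\mathsf T}\phi(\mathbf Mz),\qquad y_t\sim\mathcal N(Wz_t,\Sigma_y),$$

with $z_t\in\mathbb R^R$. Its gain is $\alpha=(\Sigma_z^{-1}+W^{\mathsf T}\Sigma_y^{-1}W)^{-1}W^{\mathsf T}\Sigma_y^{-1}W$. The *noise ratio is at most* $r$ if all eigenvalues of $\alpha$ are at least $1/(1+r^2)$. In particular, $W$ then has full column rank. For scalars with $W=1$, the condition reads $\sigma_y/\sigma_z\le r$.

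Choose latent coordinates in which $W^{\mathsf T}\Sigma_y^{-1}W=r^{-2}I$. The condition becomes $\Sigma_z\succeq I$. The statistic $r^2W^{\mathsf T}\Sigma_y^{-1}y_t$ equals $z_t$ plus $\mathcal N(0,r^2I)$ noise, and the rest of $y_t$ is independent noise. We therefore study

$$z_t=c_t+\xi_t,\qquad y_t=z_t+r\,\xi'_t,\qquad c_{t+1}\sim\kappa(\cdot\mid z_t), \tag{1}$$

with independent standard Gaussian $\xi_t,\xi'_t$. For an RNN, $c_{t+1}$ is $F(z_t)$ plus the remaining process noise.

Let $\mathcal M(R,r,B)$ be the class of models (1) in which $c_1$ and the Markov kernel $\kappa$ are supported on the ball $\{|c|\le B\}$. Nothing else is assumed about $\kappa$, so the number of units, the weights and the activation are unrestricted.

If $c_t$ is unbounded, projecting it onto the ball changes the law of $n$ trials by at most $n\Pr(\max_t|c_t|>B)$. For a bounded activation, $|a|<1$ and a Gaussian initial state with covariance $\succeq I$, the $c_t$ have Gaussian tails uniformly in $t$. Such networks, which include the clipped networks of [1], are thus covered after a logarithmic increase of $B$.

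### 2.2 Model learning with a signed autoregression

Write $\Lambda\approx TB/\varepsilon$. We split each injection of process noise into two parts. The first can be recomputed from the current observation by deconvolution. The second is hidden, and has norm $\eta$. The deconvolution costs $\eta^{-O(r^2)}$ samples.

Expanding backwards in time to the last recomputable part gives a linear recursion for the probabilities of whole histories. Its coefficients are signed, and stopping after $L$ lags leaves an error $\eta^L$. We can thus take $\eta=\Lambda^{-O(1/L)}$. For fixed rank there are $\Lambda^{O(L)}$ coefficients, so the total cost should be

$$\Lambda^{O(r^2/L+L)},$$

which is smallest at $L\asymp r$.

The difficulty is to fit this recursion. It relates arrays with one entry per history, and there are too many histories to estimate them. Fitting one time step after another can also multiply the error at each step. We instead test a candidate model with functions computed from its own predictions. A failed test gives a direction in which to improve all coefficients, and passing every test certifies accuracy in total variation.

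## 3 Results

Time counts real arithmetic operations and elementary random draws. Throughout, $r,B\ge1$ and $0<\varepsilon<1$.

### 3.1 An exponent linear in the noise ratio suffices

**Theorem 1.** There is an absolute constant $C_0$ such that, for every $R$ and $r$, there is an algorithm with the following guarantee. It is given $B$, $\varepsilon$ and independent trials $y_{1:T}$ from any model in $\mathcal M(R,r,B)$. With probability at least $0.99$, it returns an autoregressive density within total variation $\varepsilon$ of the law of $y_{1:T}$. The number of trials, the running time, and the time to evaluate or sample the density are at most

$$C(R,r)\,(TB/\varepsilon)^{C_0R^2r}.$$

*Proof.* See Supplement A.

*Sketch.* The filter forgets exponentially fast, at a rate independent of $\kappa$ (Lemma 2). It is therefore enough to learn windows of length $\log^2\Lambda$. On such a window the signed recursion is stable (Lemma 3). Stability under the *candidate* coefficients turns a failed test into a perceptron update. Stability under the *true* coefficients turns passed tests into an error bound (Lemma 4).

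As in [1], the observation model can be learned as well.

**Corollary 1.** Suppose the latent process of a model in $\mathcal M(R,r,B)$ is observed in $n_y$ channels. Let $W$ and the diagonal $\Sigma_y$ be unknown, with $W^{\mathsf T}\Sigma_y^{-1}W=r^{-2}I$. Then the conclusion of Theorem 1 holds with probability $0.9$ and cost $C(R,r)(n_yTB/\varepsilon)^{O(R^3r)}$.

*Proof.* See Supplement A.7.

### 3.2 A linear exponent is necessary under noisy XOR

Let $s\in\{\pm1\}^{k\times d}$ be uniform. An *example* is a uniform tuple $i\in[d]^k$ with the label $\chi_s(i)=\prod_ts_{t,i_t}$, flipped with probability $1/4$.

**Assumption (noisy XOR).** There is $c_0>0$ such that, for every large fixed $k$, no algorithm with access to examples and time $d^{c_0k}$ predicts $\chi_s$ at a fresh uniform tuple with probability $2/3$ for all large $d$.

The usual conjecture is stronger: polynomial time should require $d^{k/2-o(1)}$ examples. It is supported by lower bounds for statistical query and sum-of-squares algorithms [6, 7].

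**Theorem 2.** Under the noisy XOR assumption there are $c_1>0$ and $r_0$ with the following property. For each $R\ge1$ and $r\ge r_0$, no algorithm learns $\mathcal M(R,r,B)$ to total variation $\varepsilon$, with probability $0.9$, in time $O_{R,r}((TB/\varepsilon)^{c_1r})$. This time includes one evaluation of the returned density.

For $R=1$, the bound holds for ReLU networks with a Gaussian initial state, unrestricted weights and at most $(TB/\varepsilon)^{C}$ units, where $C$ is absolute.

*Proof.* See Supplement B.

*Sketch.* A network carries a hidden bit through $k$ steps in a fine ripple of its state distribution. The ripple survives each injection of process noise with amplitude $d^{-1/k}$. It shows in the observations only with amplitude $d^{-\Omega(r^2/k)}$. For $k\approx r$, seeing the bit directly and solving the resulting XOR problem both cost $d^{\Omega(r)}$.

Under the assumption, the optimal exponent is thus $\Theta(r)$ at every fixed rank.

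### 3.3 Recovering the latents needs a quadratic exponent

For comparison, we record the classical deconvolution bound [8, 9] in our setting.

**Proposition 1.** Let $R=T=1$ and $B=1/\varepsilon$. Estimating the law of $z_1$ to total variation $\varepsilon$, with probability $0.9$ for all models in $\mathcal M(1,r,B)$, takes $\Omega_r(\varepsilon^{-r^2/4})$ trials as $\varepsilon\to0$.

*Proof.* See Supplement B.1.

## 4 Discussion

Here we located the cost of learning a generative model of a stochastic low-rank RNN with Gaussian observations. Pals et al. [1] distinguish generating realistic data from inferring the activity behind it. Our results give that distinction a quantitative form: for large $r$, no method that guarantees recovery of the latent distribution attains the exponent of Theorem 1.

The closest algorithmic work is that of Golowich, Moitra and Rohatgi [10, 11]. They prove exponential forgetting and quasi-polynomial learning for finite models with well-conditioned emissions, in a setting that also includes control. Our Lemma 2 borrows their use of a square-root potential. Qualitative forgetting under informative observations is due to van Handel [12]. Forgetting alone gives a quasi-polynomial method, since one must still tabulate all windows. Other efficient algorithms use conditional samples [13, 14], or predict deterministic nonexpansive systems in squared error [15].

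Several further ingredients have earlier sources. Signed representations of processes go back to observable operator models [16], and our deconvolution kernel follows [17]. Testing a model with functions of its own predictions comes from calibration and outcome indistinguishability [18]. Parities and random constraints were embedded in sequence models in [4, 19], and Lemma 5 is a quantitative purification in the sense of [20]. What we add is the multi-step recursion, a way to fit it whose error does not grow with the number of coefficients, and the matching exponent.

The algorithm is not intended for practice, as $C(R,r)$ is very large. It does not return an RNN or its fixed points. We have not determined the best dependence on $R$, and we do not treat Poisson observations or a single long trial. Whether the exponent $O(r)$ can be attained with an RNN as output remains open.

## A Supplemental material: proof of Theorem 1

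### A.1 Problem definition

Fix $R$ and $r$. Let $\Lambda$ be the least integer above both $2TB/\varepsilon$ and a large constant $\Lambda_0(R,r)$. All inequalities below are for $\Lambda_0$ large enough. *Negligible* means smaller than every inverse power of $\Lambda$, uniformly over the class. Set

$$\eta=\Lambda^{-1/r},\quad L=\lceil26Rr\rceil,\quad m=\lceil\log^2\Lambda\rceil,\quad \delta=\Lambda^{-2},\quad \nu=\Lambda^{-24R},\quad\zeta=\Lambda^{-25R}.$$

Then $\eta\ge1/\Lambda$ and $(1+4\eta)^m\le2$.

We write $\|\cdot\|$ for the $L^1$ norm of an array or signed measure. Kernels act from the right, and the norm of a kernel is its largest row norm. The density of $\mathcal N(0,vI)$ is $g_v$.

Cut $[-2\Lambda,2\Lambda)$ into intervals of length $\delta$. Add an overflow symbol for all other values, and assign it the interval $[2\Lambda,2\Lambda+\delta)$. The $R$-fold product is an alphabet $\mathcal O$ of disjoint cells, with $|\mathcal O|\le\Lambda^{4R}$. Let $o_t$ be the symbol of $y_t$, and let $P$ denote probabilities of words. We use three Markov kernels:

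- $S$ takes $c$ in the ball to $z=c+\xi$;
- $G$ takes $z$ to the symbol of $z+r\xi'$;
- $U$ takes a symbol to a uniform point of its cell.

On a cube of side $\delta$, a function $f$ with average $\bar f$ satisfies $\int|f-\bar f|\le\delta\sum_i\int|\partial_if|$. Hence averaging a translate of $g_v$, $v\ge1$, over the cells changes it there by at most $R\delta$. Overflow has negligible probability. Conditioning on $z_{1:T}$ shows that redrawing each $y_t$ from $U(o_t,\cdot)$ changes the law of $y_{1:T}$ by at most $2TR\delta\le\varepsilon/2$. It remains to learn the law of $o_{1:T}$ to total variation $\varepsilon/2$.

### A.2 Preliminaries: splitting the process noise

**Lemma 1.**

(a) One can compute a matrix $D$ on $\mathcal O\times\mathcal O$, with entries bounded by $\Lambda^{16Rr}$, such that $H=S-SGDU$ satisfies $\|H\|\le\eta$.

(b) For each $\beta>0$ there is $C_\beta$, depending only on $\beta,R,r$, such that for $\Lambda$ large in terms of $\beta,R,r$, every signed measure $\mu$ on the ball satisfies

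$$\|\mu S\|\le\beta\|\mu\|+C_\beta\|\mu SG\|.$$

*Proof.* All kernels factor over coordinates, so we treat $R=1$ and take products. For $\Omega\ge1$, let $\chi$ equal $1$ on $[-\Omega,\Omega]$, vanish outside $[-2\Omega,2\Omega]$, and be linear in between. Let $\psi$ have Fourier transform $\chi(\omega)e^{r^2\omega^2/2}$, and put $g^\Omega=\psi*g_{1+r^2}$. The transform of $g^\Omega$ is $\chi(\omega)e^{-\omega^2/2}$. Cauchy–Schwarz and Plancherel give $\|f\|\le\|\hat f\|_2+\|\hat f'\|_2$, so

$$\|\psi\|<\infty,\qquad\|g_1-g^\Omega\|\le Ce^{-\Omega^2/4}.$$

For (b), it follows that $\|\mu S\|\le Ce^{-\Omega^2/4}\|\mu\|+\|\psi\|\,\|\mu*g_{1+r^2}\|$. By A.1, $\|\mu*g_{1+r^2}\|\le\|\mu SG\|+2R\delta\|\mu\|$. Choose $\Omega$ in terms of $\beta$, and then $\Lambda$ large.

For (a), take $\Omega^2=8r^{-1}\log\Lambda$, so that $e^{-\Omega^2/4}=\eta^2$. With $\gamma_o$ the centre of cell $o$, define

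$$D(o,x)=\int_{\text{cell }x}\frac1{2\pi}\int\frac{\chi(\omega)e^{r^2\omega^2/2}}{\operatorname{sinc}(\delta\omega/2)}\,e^{i\omega(\gamma_o-z)}\,d\omega\,dz,$$

where $\operatorname{sinc}u=\sin(u)/u$. Put $D=0$ if either symbol is overflow. The entries are real and bounded by $e^{2r^2\Omega^2}=\Lambda^{16r}$. For $|\omega|\le2\Omega$, Poisson summation gives

$$\mathbb E[e^{i\omega\gamma_o}\mid c]=e^{i\omega c-(1+r^2)\omega^2/2}\operatorname{sinc}(\delta\omega/2)+O(e^{-\Lambda}).$$

The error consists of overflow and of the terms at $\omega+2\pi n/\delta$, $n\ne0$. Thus $SGDU(c,\cdot)$ is, up to a negligible error, the function $g^\Omega(\cdot-c)$ restricted to $[-2\Lambda,2\Lambda)$ and averaged over cells. Restriction and averaging contract $L^1$, so its distance from $g_1(\cdot-c)$ is at most $C\eta^2+2\delta=O(\eta^2)$. The $R$-fold product has error at most $\eta$. Quadrature with $\Lambda^{O(r)}$ points preserves these bounds. ∎

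### A.3 Preliminaries: the filter forgets uniformly fast

For each length $n$ there is a function $\bar p$ on $\mathcal O^n$ with

$$P(o_{s:s+n-1}=w\mid c_s=c)\le\bar p(w)\ \text{ for all }c,\qquad\sum_w\bar p(w)\le\Lambda^R. \tag{2}$$

To see this, replace the density of $z_s$ by $\sup_{|c|\le B}g_1(\cdot-c)$. Its integral is at most $(1+2B/\sqrt{2\pi})^R\le\Lambda^R$.

**Lemma 2.** For every $t$, the expected total variation between the laws of $o_t$ given all earlier symbols and given the last $m-1$ symbols is at most $2\Lambda^{-2}$.

*Proof.* For a signed measure $\mu$ on the ball, put $\mu_o=\int(\mu S)(z)\,G(z,o)\,\kappa(\cdot\mid z)\,dz$. Define $\mu_w$ for words by iteration. For a positive measure $p$, let

$$d(\mu,p)=\min_{\lambda\in\mathbb R}\|\mu-\lambda p\|,\qquad\Phi(\mu,p)=\sqrt{d(\mu,p)\,\|p\|}.$$

We claim that for some $\rho=\rho(R,r)>0$,

$$\sum_o\Phi(\mu_o,p_o)\le(1-\rho)\,\Phi(\mu,p). \tag{3}$$

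The case $\Phi(\mu,p)=0$ is trivial. Otherwise, by rescaling and subtracting a multiple of $p$, we may assume $\|p\|=\|\mu\|=d(\mu,p)=1$. Put $f=|\mu S|G$, $q=pSG$ and $b=\mu SG$. The kernel $\kappa$ is a contraction. Taking $\lambda=0$, and then $\lambda=\pm1$ with the sign of $b(o)$, gives

$$d(\mu_o,p_o)\le f(o),\qquad d(\mu_o,p_o)\le f(o)-|b(o)|+\int\big||\mu S|-pS\big|(z)\,G(z,o)\,dz. \tag{4}$$

Suppose (3) fails for some $\rho\le1/8$. The first bound gives $\sum_o\sqrt{f(o)q(o)}>1-\rho$. Hence $\|\mu S\|=\|f\|\ge1-2\rho$ and $\|f-q\|\le3\sqrt\rho$. Since $|\mu|S\ge|\mu S|$ pointwise, these two densities differ by at most $2\rho$ in norm. Therefore $\|(|\mu|-p)SG\|\le5\sqrt\rho$.

Lemma 1(b) with $\beta=1/4$ gives $\|b\|\ge\gamma:=1/(2C_{1/4})$. Applied to $|\mu|-p$ with $\beta=\gamma/4$, it gives

$$\big\||\mu S|-pS\big\|\le2\rho+\gamma/2+5C_{\gamma/4}\sqrt\rho.$$

By Cauchy–Schwarz and the second bound in (4),

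$$1-2\rho\le\sum_od(\mu_o,p_o)\le1-\gamma/2+2\rho+5C_{\gamma/4}\sqrt\rho.$$

This is false for small $\rho$, which proves (3).

Now let $t>m$, as otherwise there is nothing to prove. Split the past as $vw$ with $|w|=m-1$. Let $p$ be the law of $c_{t-m+1}$ given $v$, and $\mu$ its unconditional law. The total variation $\tau(v,w)$ in the lemma is at most that between the normalised $\mu_w$ and $p_w$. The latter is at most $d(\mu_w,p_w)/\|\mu_w\|$. Iterating (3),

$$\sum_w\sqrt{\tau(v,w)\,P(w)\,P(w\mid v)}\le(1-\rho)^{m-1}.$$

By (2), the event $P(w\mid v)>\Lambda^{R+2}P(w)$ has probability at most $\Lambda^{-2}$. Its complement contributes at most $\Lambda^{(R+2)/2}(1-\rho)^{m-1}\le\Lambda^{-2}$ to $\mathbb E\tau$. ∎

### A.4 Preliminaries: a stable signed recursion

Fix a window and number its times $1,\dots,m$. Shorter windows are treated in the same way. Let $\mathcal X$ consist of two copies of $\mathcal O$, and let $\tilde D=[\eta I,\;D]$, a matrix on $\mathcal O\times\mathcal X$. Define

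$$A_t(w,x)=\mathbb E\big[\mathbf 1\{o_{1:t-1}=w\}\,\tilde D(o_t,x)\big].$$

On the first copy, $A_t$ is $\eta$ times the law of $o_{1:t}$.

A kernel $\theta_j$ from $\mathcal X$ to $\mathcal O^j\times\mathcal X$ acts on such an array by extending the word:

$$(A_{t-j}\theta_j)(ww',x')=\sum_xA_{t-j}(w,x)\,\theta_j(x;w',x').$$

Let $\Theta$ be the convex set of $\theta=(\theta_1,\dots,\theta_L)$ with $\|\theta_j\|\le(1+2\eta)\eta^{j-1}$. Its dimension is $\Lambda^{O(RL)}$, and $\sum_j\|\theta_j\|\le1+4\eta$ on $\Theta$.

**Lemma 3.** There is $K\in\Theta$ such that, for all $t>L$,

$$A_t=\sum_{j=1}^LA_{t-j}K_j+e_t,\qquad\|e_t\|\le\zeta.$$

*Proof.* Let $V=SG\tilde D$. Since $U$ preserves norms, $\|V\|\le\eta+\|S-H\|\le1+2\eta$. Extend $U$ by zero on the first copy of $\mathcal O$, so that $S=VU+H$. Let $\Psi$ be the Markov kernel that takes $z_t$ to $(o_t,c_{t+1})$, and let $J_t$ be the law of $(o_{1:t-1},c_t)$. Then $A_t=J_tV$ and

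$$J_t=J_{t-1}S\Psi=A_{t-1}U\Psi+J_{t-1}H\Psi.$$

Iterating $L$ times gives the claim, with $K_j=U\Psi(H\Psi)^{j-1}V$ and $e_t=J_{t-L}(H\Psi)^LV$. Indeed $\|e_t\|\le2\eta^L\le\zeta$. ∎

For $\theta\in\Theta$ and a sequence $Y$ of arrays shaped like the $A_t$, let $X=\mathcal R_\theta Y$ solve

$$X_t=Y_t+\mathbf 1\{t>L\}\sum_jX_{t-j}\theta_j.$$

Since $(1+4\eta)^m\le2$, induction gives

$$\|X_t\|\le2\sum_s\|Y_s\|. \tag{5}$$

We can also simulate $\mathcal R_\theta$. Start a walk at a given time, word and state. From state $x$, choose $(j,w',x')$ with probability $|\theta_j(x;w',x')|/(1+4\eta)$, and stop with the remaining probability. Advance by $j$, append $w'$, and multiply a running weight by $(1+4\eta)\operatorname{sign}\theta_j(x;w',x')$. Discard the walk if a move lands outside $\{L+1,\dots,m\}$. The weighted visits form an unbiased estimate of $\mathcal R_\theta$ applied to the starting point mass, with weights bounded by $2$.

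The arrays $A_1,\dots,A_L$ have only $\Lambda^{O(RL)}$ entries. We estimate them by empirical means $\hat A_s$, with $\|\hat A_s-A_s\|\le\zeta$. The *candidate model* is

$$A^\theta=\mathcal R_\theta(\hat A_1,\dots,\hat A_L,0,\dots,0).$$

By (5), $\|A_t^\theta\|\le4L$. Any single entry can be computed by running the recursion along the prefixes of its word.

### A.5 Preliminaries: tests that certify a candidate

Fix $\theta$ and $t>L$. Arrange $A_{t-L},\dots,A_t$ in one matrix. Its rows are the words $h\in\mathcal O^{t-L-1}$. Its columns are the triples $u=(j,w,x)$ with $0\le j\le L$, $w\in\mathcal O^{L-j}$ and $x\in\mathcal X$:

$$A_u(h)=A_{t-j}(hw,x).$$

There are $n_c=\Lambda^{O(RL)}$ columns. Define $A^\theta_u$ likewise.

The law $P(h)$ is $\eta^{-1}$ times the sum of the columns with $j=L$ and $x$ in the first copy. Let $P^\theta$ be the same combination of the candidate's columns, and put $Q=|P^\theta|$. Then $\|Q\|\le4L/\eta\le\Lambda^2$.

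For each column $u$ and each $\lambda\in\{1/n_c,2/n_c,\dots,2\}$, we form three test functions of $h$:

- $\tau_{u,\lambda}$, which is $A_u^\theta/(\lambda Q)$ clipped to $[-1,1]$, and $0$ where $Q=0$;
- $\sigma_{u,\lambda}=\operatorname{sign}(A^\theta_u)\,\mathbf 1\{|A^\theta_u|>\lambda Q\}$;
- $|\sigma_{u,\lambda}|$.

Let $[X]$ be the maximum of $|\langle X,f\rangle|$ over all these tests $f$. It is a seminorm, and $[X]\le\|X\|$. Put

$$\Delta_t(\theta)=\sum_u\,[A^\theta_u-A_u].$$

**Lemma 4.** If $\Delta_t(\theta)\le\nu$ for all $t>L$, then $\|A^\theta_t-A_t\|\le\Lambda^{-3}$ for all $t$.

The bound must not lose a factor $n_c$, since $n_c$ is much larger than $1/\zeta$. We avoid this loss by using (2).

*Proof.* We show that the candidate nearly satisfies the *true* recursion. Let $Z_t=A^\theta_t-\sum_jA^\theta_{t-j}K_j$. In matrix form $Z_t=A^\theta\mathcal T$, where $\mathcal T$ acts on the column index and has row norms at most $2$. By Lemma 3, $\|A\mathcal T\|\le\zeta$.

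*The true columns are dominated by $P$.* For $u=(j,w,x)$,

$$|A_u(h)|=P(hw)\,\big|\mathbb E[V(c_{t-j},x)\mid hw]\big|\le2\min(1,\bar p(w))\,P(h).$$

Round the coefficient of $P(h)$ up to an allowed level $\lambda_u$. Then $|A_u|\le\lambda_uP$, and by (2),

$$\sum_u\lambda_u\le2(L+1)\Lambda^R|\mathcal X|+1\le\Lambda^{6R}.$$

These levels are used only in the analysis.

*The candidate is nearly dominated by $Q$.* Let $A'_u=\lambda_uQ\,\tau_{u,\lambda_u}$ be the clipped column, and write $\sigma=\sigma_{u,\lambda_u}$. Then

$$\|A^\theta_u-A'_u\|=\langle A_u^\theta,\sigma\rangle-\lambda_u\langle Q,|\sigma|\rangle\le[A^\theta_u-A_u]+\lambda_u\langle P-P^\theta,|\sigma|\rangle.$$

Since $[P-P^\theta]\le\nu/\eta\le\Lambda\nu$, summing over $u$ gives

$$\|A^\theta-A'\|\le2\Lambda^{6R+1}\nu. \tag{6}$$

*The tests control the clipped residual.* Let $Z'=A'\mathcal T$. Its column $v$ is $Qb_v$, where $b_v=\sum_u\mathcal T_{uv}\lambda_u\tau_{u,\lambda_u}$. Put $s_v=\sum_u|\mathcal T_{uv}|\lambda_u$. By Cauchy–Schwarz,

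$$\|Z'_v\|^2\le\|Q\|\,\langle Z'_v,b_v\rangle\le\Lambda^2s_v\,[Z'_v].$$

We have $\sum_vs_v\le2\Lambda^{6R}$. By (6),

$$\sum_v[Z'_v]\le\|A\mathcal T\|+2\sum_u[A'_u-A_u]\le7\Lambda^{6R+1}\nu.$$

Cauchy–Schwarz over $v$ gives $\|Z'\|^2\le14\Lambda^{12R+3}\nu$. Using (6) again,

$$\|Z_t\|\le\Lambda^{6R+2}\sqrt\nu\le\Lambda^{-4}.$$

Finally, $A^\theta-A=\mathcal R_KY$, where $Y_t=\hat A_t-A_t$ for $t\le L$ and $Y_t=Z_t-e_t$ for $t>L$. By (5), the error is at most $2m(\Lambda^{-4}+\zeta)\le\Lambda^{-3}$. ∎

### A.6 Proof of the theorem

**Finding a candidate that passes.** Start from $\theta=0$, and use fresh trials in every round. For each $t$, column $u$ and test $f$, estimate $\langle A^\theta_u-A_u,f\rangle$ to within $\nu/(8n_c)$. The term $\langle A_u,f\rangle$ is the mean of a function of one trial, bounded by $\Lambda^{16Rr}$. The term $\langle A^\theta_u,f\rangle$ is estimated with the walk of A.4.

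If every estimate of $\Delta_t$ is at most $7\nu/8$, stop. Lemma 4 then applies.

Otherwise, take an offending $t$. For each column, choose the test and sign with the largest estimate. Together they form arrays $f=(f_{t-L},\dots,f_t)$ with entries in $[-1,1]$ and

$$\langle A^\theta-A,f\rangle\ge3\nu/4.$$

Define the linear map $Y(\vartheta)_s=\mathbf 1\{s>L\}\sum_jA_{s-j}\vartheta_j$. Subtracting the true recursion from that of the candidate gives

$$A^\theta-A=\mathcal R_\theta\big(Y(\theta-K)+E\big),$$

where $E_s=\hat A_s-A_s$ for $s\le L$ and $E_s=-e_s$ otherwise. By (5), $|\langle\mathcal R_\theta E,f\rangle|\le2(L+1)m\zeta\le\nu/8$. Let $\Gamma$ be the vector that represents the linear functional $\vartheta\mapsto\langle\mathcal R_\theta Y(\vartheta),f\rangle$. Then

$$\langle\theta-K,\Gamma\rangle\ge5\nu/8.$$

The vector $\Gamma$ can be estimated without knowing $K$. Its coordinate $(j,x,w',x')$ is

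$$\sum_{s>L}\mathbb E\Big[\tilde D(o_{s-j},x)\,\big\langle\mathcal R_\theta\mathbf 1_{(s,\ o_{1:s-j-1}w',\ x')},f\big\rangle\Big],$$

where $\mathbf 1_{(\cdot)}$ is the point mass at the given time, word and state. One trial and the walk of A.4 give an unbiased estimate, bounded by $\Lambda^{O(Rr)}$. Average these until the estimate $\tilde\Gamma$ has Euclidean error at most $\nu/(8\operatorname{diam}\Theta)$. Then $\langle\theta-K,\tilde\Gamma\rangle\ge\nu/2$. Update

$$\theta\leftarrow\operatorname{Proj}_\Theta\Big(\theta-\frac{\nu}{2|\tilde\Gamma|^2}\tilde\Gamma\Big). \tag{7}$$

The projection is Euclidean, onto a product of $\ell^1$ balls. The update lowers $|\theta-K|^2$ by at least $\nu^2/(4|\tilde\Gamma|^2)$. Both $\operatorname{diam}\Theta$ and $|\tilde\Gamma|$ are at most $\Lambda^{O(RL)}$, so the procedure stops within $\Lambda^{O(RL)}$ rounds. We impose this as a cap.

By Hoeffding's inequality and a union bound, $\Lambda^{O(RL)}$ trials and operations make all estimates accurate, over all rounds and up to $T$ windows, with probability $0.99$.

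**Assembling the model.** For each $t\le T$, run the procedure on the window of length $\min(t,m)$ ending at $t$. Divide the first copy of its last array by $\eta$. This gives a signed array $\hat P_t$ within $\Lambda^{-2}$ of the law of the window. Let $q_t(o\mid w)$ be proportional to $\max(\hat P_t(wo),0)$, and uniform if these values all vanish.

For nonnegative vectors, $\|b\|\,\big\|b'/\|b'\|-b/\|b\|\big\|\le2\|b'-b\|$. So $q_t(\cdot\mid w)$ is within $\Lambda^{-2}$ of $P(\cdot\mid w)$ in expected total variation. By Lemma 2, it is within $3\Lambda^{-2}$ of the law of $o_t$ given the whole past. Coupling one step at a time shows that $\prod_tq_t$ is within $3T\Lambda^{-2}\le\varepsilon/2$ of the law of $o_{1:T}$. By A.1, and since $RL=O(R^2r)$, the theorem follows. ∎

**Algorithm 1: Learning the distribution of trials**

1. Quantise the observations and compute $D$.
2. For each window, estimate $A_1,\dots,A_L$ and set $\theta=0$.
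3. Build the tests from $A^\theta$ and estimate every $\Delta_t(\theta)$.
4. If an estimate exceeds $7\nu/8$, apply (7) and return to step 3.
5. Return the conditionals $q_t$, with observations placed uniformly in their cells.

### A.7 Proof of Corollary 1

We build a list of observation models, one of which is accurate. The construction commutes with rescaling the channels, so we analyse it in units where $\Sigma_y=I$. Then $rW$ has orthonormal columns, and

$$\mathbb E\,y_1y_1^{\mathsf T}=\Sigma_y+\Pi.$$

Here $\Pi$ has the column space of $W$, and its nonzero eigenvalues lie in $[r^{-2},B^2+1]$.

By Cauchy–Binet, some set $\mathcal I$ of $R$ rows of $rW$ has squared determinant at least $n_y^{-R}$. Hence $\Pi_{\mathcal I\mathcal I}\succeq r^{-2}n_y^{-R}I$, and

$$\Pi=\Pi_{\cdot\mathcal I}\,\Pi_{\mathcal I\mathcal I}^{-1}\,\Pi_{\mathcal I\cdot}.$$

The right side is determined by $\mathbb Ey_1y_1^{\mathsf T}$ and the $R$ ratios $(\Sigma_y)_{ii}/\mathbb Ey_{1,i}^2\in(0,1]$, $i\in\mathcal I$.

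Enumerate $\mathcal I$, and enumerate these ratios on a grid of mesh $\epsilon'$. Estimate the second moments to accuracy $\epsilon'$. One candidate then has $\Sigma_y$ and the column space correct to within $\epsilon'(2n_yBr)^{O(R)}$. The normalisation $W^{\mathsf T}\Sigma_y^{-1}W=r^{-2}I$ determines $W$ up to a rotation, and rotations preserve $\mathcal M(R,r,B)$.

Let $n$ be the number of trials in Theorem 1 at accuracy $\varepsilon/8$. Take $1/\epsilon'=nT\varepsilon^{-1}(2n_yBr)^{CR}$ with $C$ large. Keep the latent process and replace the observation model by this candidate. By the formula for the relative entropy of Gaussians and Pinsker's inequality, the law of $n$ trials changes by at most $\varepsilon/100$. Running Theorem 1 for all candidates therefore gives, with probability $0.97$, a list that contains a density within $\varepsilon/4$ of the truth.

Given $\ell$ densities that can be evaluated and sampled, the minimum distance estimate [21, Ch. 6] uses $O(\varepsilon^{-2}\log\ell)$ trials. With probability $0.99$, it returns one whose error is at most three times the best error plus $\varepsilon/4$. Here $\ell\le C(R,r)(n_yTB/\varepsilon)^{O(R^3r)}$, which gives the stated cost. ∎

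## B Proofs of the lower bounds

We take $R=1$. Larger $R$ follows by adding coordinates of independent noise. Constants may depend on $r$, unless they appear in an exponent.

### B.1 Preliminaries: hiding a bit

For $b=\pm1$, let $\pi_b$ have density $g_{r^2}(c)(1+b\sin\omega c)$. If $c\sim\pi_b$, Gaussian conditioning shows that $z=c+\xi$ has density

$$g_{r^2+1}(z)\,(1+b\beta\sin wz),\qquad w=\frac{\omega r^2}{r^2+1},\qquad\beta=e^{-w^2(r^2+1)/(2r^2)}\ge e^{-w^2}.$$

Let $y=z+r\xi'$, and let $b'$ be a random sign with conditional mean $\sin wz$. The joint density of $(y,b')$ is

$$\tfrac12\,g_{2r^2+1}(y)\;\mathbb E\big[(1+b\beta\sin wZ)(1+b'\sin wZ)\big].$$

Here $Z$ is Gaussian, with a mean depending on $y$ and variance $r^2(r^2+1)/(2r^2+1)\ge r^2/2$. Both $|\mathbb E\sin wZ|$ and $|\mathbb E\cos2wZ|$ are at most $e^{-w^2r^2/4}\le\beta^{r^2/4}$. The density is therefore

$$\tfrac12\,g_{2r^2+1}(y)\,\big(1+\tfrac12\beta bb'+\mathrm{err}\big),\qquad|\mathrm{err}|\le3\beta^{r^2/4}. \tag{8}$$

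Up to this error, $y$ is independent of both bits, and $b'$ equals $b$ times an independent sign of mean $\beta/2$.

*Proof of Proposition 1.* Take $\beta=10\varepsilon$ and $c_1\sim\pi_{\pm1}$. Truncating at $B=1/\varepsilon$ changes these laws by $e^{-\Omega(\varepsilon^{-2})}$. For small $\varepsilon$, the two laws of $z_1$ are at total variation $\beta\int g_{r^2+1}(z)|\sin wz|\,dz\ge\beta/3>2\varepsilon$. The two laws of $y_1$ are at total variation at most $\beta^{r^2/4}$. A successful estimator distinguishes them, which takes $\Omega(\beta^{-r^2/4})$ trials. ∎

### B.2 Preliminaries: replacing a random transition by a ReLU network

**Lemma 5.** Let $\kappa(\cdot\mid z)$ be a mixture of $q$ fixed laws on $[-B,B]$, with weights depending on $z$. For each integer $n\ge22$ there is a rank-one ReLU network $F:\mathbb R\to[-B,B]$ with $(qBn)^{O(1)}$ units such that replacing $\kappa$ by $c_{t+1}=F(z_t)$ changes the law of $y_{1:T}$ by $O(T2^{-n})$.

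*Proof.* For $v\ge1/2$, the Hermite formula for derivatives gives

$$\|g_v^{(n)}\|/n!\le(2^n/n!)^{1/2}\le2^{-n}. \tag{9}$$

On each unit interval, replace each of the $q$ laws by at most $n$ atoms with the same moments of order below $n$. This is possible by Carathéodory's theorem. By Taylor's formula and (9), the law of the next $z$ changes by $O(2^{-n})$. We may thus assume that $\kappa$ has $J=O(qBn)$ possible outputs, with probabilities $p_j(z)$.

Cover $[-B-n,B+n]$ by unit intervals. On each such interval $I$, maximise

$$\sum_jj\int_Iz^n\tilde p_j\;-\;\lambda\sum_j\sum_{l<n}\Big(\int_Iz^l(\tilde p_j-p_j)\Big)^2$$

over measurable probability vectors $\tilde p(z)$. A maximiser exists by weak-$*$ compactness. By the first-order condition, it also maximises $\sum_j\int_I(jz^n+h_j(z))\tilde p_j$ for some polynomials $h_j$ of degree below $n$. The polynomials $jz^n+h_j$ are distinct, so they cross at most $nJ^2$ times in total. Hence $\tilde p$ selects a single output almost everywhere, with at most $nJ^2$ switches. Its moment errors tend to zero as $\lambda\to\infty$. This defines a step function $F$, which we set to zero outside the cover.

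Given $c_t=c$, the joint density of $y_t=y$ and output $j$ is

$$g_{1+r^2}(y-c)\int g_v(z-\bar z)\,p_j(z)\,dz,\qquad v=\frac{r^2}{1+r^2}\ge\frac12,$$

where $\bar z$ is the conditional mean of $z$. Expand $g_v(\cdot-\bar z)$ to degree $n-1$ on each interval. The remainders have total norm at most $2^{-n}$ by (9), and the coefficients are bounded uniformly in $\bar z$. The event $|\xi_t|>n$ has probability at most $2^{-n}$. For large $\lambda$, replacing $p$ by $\tilde p$ therefore changes each step by $O(2^{-n})$.

Finally, replace the jumps of $F$ by linear ramps of total length $2^{-n}$. This costs at most $2^{-n}$ per step, as $z_t$ has density below $1$. A compactly supported continuous piecewise-linear function is a sum of one ReLU per breakpoint. This network has $a=0$, and any other leak can be cancelled by two more units. ∎

### B.3 Proof of Theorem 2

Let $k=\lfloor r\rfloor\ge8$ and let $d\to\infty$. Set

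$$T=k+2,\qquad B=d^3,\qquad\varepsilon=d^{-2},\qquad\beta=d^{-1/k}.$$

**The network.** We use a start label, labels $(t,i)\in[k]\times[d]$, and two end labels $\pm$. Place them in $[0,B/2]$ at mutual distances at least $8d$. The process begins with $c_1$ at the start label, so the initial state is Gaussian.

Given a secret $s$, define the transition from a point $z$ within $4d$ of a label at position $\ell$:

1. At the start label, put $t=0$ and $b'=1$. At a label $(t,i)$, draw a sign $b'$ with mean $\sin(w(z-\ell))$.
2. If $t<k$, draw $i'\in[d]$ uniformly. Output the position of $(t+1,i')$ plus an offset from $\pi_b$, truncated to $[-d,d]$, where $b=b's_{t+1,i'}$.
3. If $t=k$, output the position of the end label $b'$.

In all other cases, output $0$. Truncation and reading a wrong label have probability $e^{-\Omega(d^2)}$. Lemma 5 with $n=d$ realises this kernel by a ReLU network with $d^{O(1)}$ units, up to error $O(2^{-d})$.

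Apply (8) at each of the $k$ middle steps. Since $\beta^{r^2/4}\le d^{-k/4}$, one trial is within $O(d^{-k/4})$ of the following *ideal law*:

- The tuple $i\in[d]^k$ is uniform.
- The end label is a sign with mean $\mu\chi_s(i)$, where $\mu=(\beta/2)^k=2^{-k}/d$.
- Each observation is the position of its label plus an independent Gaussian offset of known variance, truncated to $(-4d,4d)$.

**The reduction.** One XOR example yields one ideal trial: multiply its label by an independent sign of mean $2\mu$, and draw the offsets.

Suppose a learner runs in time $O((TB/\varepsilon)^{c_1r})$ with $c_1=\min(c_0,1/5)/13$. Since $TB/\varepsilon\le d^6$ and $r\le2k$, this time is $o(d^{\min(c_0,1/5)k})$. All the simulated trials that it reads are jointly within $o(1)$ of real ones. With probability $0.9-o(1)$, it thus returns a density $\hat p$ within $O(d^{-2})$ of the ideal density $p$.

Given a fresh tuple $i$, draw offsets and form the two trials $y^+$ and $y^-$ that differ only in their end label. Predict the sign of $\hat p(y^+)-\hat p(y^-)$. Different label sequences occupy disjoint boxes, so

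$$p(y^\pm)=\tfrac12\,p_0\,(1\pm\mu\chi_s(i)),$$

where $p_0$ is the joint density of the tuple and the offsets. A wrong prediction or a tie forces $|\hat p-p|(y^+)+|\hat p-p|(y^-)\ge\mu p_0$. Integrating, this has probability at most $\|\hat p-p\|/\mu=O(1/d)$.

We have predicted $\chi_s(i)$ with probability $0.9-o(1)$ in time below $d^{c_0k}$. For $r_0$ large enough, this contradicts the assumption. ∎

The obstruction is computational. There are only $2^{kd}$ secrets, so with unlimited time the minimum distance estimate learns these networks from $O(kd^5)$ trials.
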